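# THE SAFEGUARDED SCHNABEL–CHOW TENSOR METHOD UNDER FOURTH-ORDER GROWTH: SUPERLINEAR FOR RANK DEFECT ONE, BUT NOT IN GENERAL BEYOND

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor method of Schnabel and Chow adds interpolated third- and fourth-order terms to Newton's model in order to converge quickly at minimizers with a singular Hessian. We determine the rank defects for which it is guaranteed to be superlinear, for $C^5$ objectives with fourth-order growth and with a regularized Newton step as safeguard. If the defect is one, the objective errors of every run converging to the minimizer have three-step Q-order at least $4/3$. This does not require convexity, and for a convex objective every run converges. If a certain fifth derivative is nonzero, runs that use one past point and enter an explicit region have Q-order exactly $(1+\sqrt7)/3$. In contrast, every convex objective in this class with defect at least two has, after a linear change of variables, an open set of starting points from which the tensor model never has a local minimizer. The convergence is then linear with ratio $2/3$.

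2010 Mathematics Subject Classification: 65K05, 90C30.

Keywords and phrases: tensor method, rank defect, singular minimizer, superlinear convergence, Hermite interpolation.

## 1. Introduction

We consider the minimization of $f:\mathbb R^n\to\mathbb R$ when the Hessian at the minimizer $x^*$ has rank $n-s$, with *rank defect* $s\ge1$. Newton's method is then typically only linearly convergent [7]. Following the work of Schnabel and Frank on equations [11], Schnabel and Chow [10] proposed the model

$$
m_k(x_k+d)=f(x_k)+\nabla f(x_k)^Td+\tfrac12d^T\nabla^2f(x_k)d+\tfrac16T_kd^3+\tfrac1{24}V_kd^4 .
$$

The tensors $T_k,V_k$ come from function values and gradients at earlier iterates, so no derivative beyond the second is evaluated. Good numerical results were reported in [1, 2, 10]. However, Ge and Xia [6], in motivating a modified BFGS method for convex problems with rank defects, pointed out that a rate faster than linear had not been established. To our knowledge the question has remained open.

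The closest result is due to Feng, Frank and Schnabel [5]. They proved two- and three-step order $3/2$ for tensor methods for *equations* with rank defect one, under a second-order nondegeneracy condition. For the equation $\nabla f=0$, that condition requires a nonzero third derivative of $f$ along the null direction, which is impossible at a minimizer. Extrapolated Newton steps [8] and tensor methods that evaluate higher derivatives [4] are different algorithms, and their analyses do not cover the interpolated model.

We study the Schnabel–Chow model in exact arithmetic, with the Newton safeguard of Algorithm 2.1. For $f\in C^5$ with fourth-order growth at $x^*$, we prove the following.

1. If $s=1$, every run converging to $x^*$ eventually satisfies
$$f(x_{k+3})-f(x^*)\le C\,[f(x_k)-f(x^*)]^{4/3}.$$
There is no restriction on the direction of approach. For convex $f$, this covers every starting point (Theorems 3.1 and 3.2).
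2. If $s=1$, one past point is used, and a fifth derivative is nonzero, then the Q-order is exactly $(1+\sqrt7)/3\approx1.215$ once two consecutive iterates satisfy an explicit condition. For convex $f$, this happens from an open set of starting points (Theorem 3.3).
3. If $s\ge2$ and $f$ is convex, an explicit inequality on the fourth derivative forces linear convergence from an open set of starting points. The inequality can always be met by a linear change of variables (Theorem 4.1 and Corollary 4.1).

In one variable the exponent in item 2 follows from the Hermite remainder formula, and we claim no novelty for that case. In several variables most of the third derivative is unknown to the model, and the previous step need not point along the null space. To handle this we use the valley coordinates of the Lyapunov–Schmidt reduction, as is customary for singular problems [3, 7].

Section 2 states the algorithm. Sections 3 and 4 treat $s=1$ and $s\ge2$, respectively. Section 5 gives examples.

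## 2. The Tensor Algorithm

Write $f_k,g_k,H_k$ for the value, gradient and Hessian at $x_k$. We first recall the construction in [10].

Fix $p\ge1$ and examine the available points among $x_{k-1},\dots,x_{k-p}$ in this order. The first is always kept. An older one is kept if its displacement from $x_k$ makes an angle of at least $45^\circ$ with the span of the displacements already kept. Call the kept displacements $\Delta_1=x_{k-1}-x_k,\Delta_2,\dots$.

Let $\beta_j/24$ be the coefficient of $t^4$ in the Hermite interpolant of $t\mapsto f(x_k+t\Delta_j)$ at the nodes $0,0,0,1,1$. Then $V_k$, and after it $T_k$, are the symmetric tensors of least Frobenius norm such that, for all $j$,

$$
V_k\Delta_j^4=\beta_j,\qquad
\tfrac12T_k\Delta_j^2=\nabla f(x_k+\Delta_j)-g_k-H_k\Delta_j-\tfrac16V_k\Delta_j^3 .
$$

On each line $x_k+t\Delta_j$ the model equals the Hermite interpolant. In particular,

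$$
\nabla^i(f-m_k)(x_k)=0\quad(i=0,1,2),\qquad \nabla^i(f-m_k)(x_{k-1})=0\quad(i=0,1).\tag{2.1}
$$

If only one point is kept, then, with $\ell(d)=\Delta_1^Td/\|\Delta_1\|$,

$$
m_k(x_k+d)=f_k+g_k^Td+\tfrac12d^TH_kd+(b^Td)\ell(d)^2+\gamma\ell(d)^4 .\tag{2.2}
$$

For any linear form $\ell$ with $\ell(\Delta_1)\ne0$, conditions (2.1) determine $b$ and $\gamma$ uniquely, and continuously in the data. Indeed, the value and the derivative along $\Delta_1$ give a nonsingular system for $b^T\Delta_1$ and $\gamma$, after which the gradient gives $b$.

**Lemma 2.1.** *If $f\in C^4$ and the points used lie in a fixed ball, then $T_k$ and $V_k$ are uniformly bounded.*

**Proof.** The Gram determinant of the vectors $e_j=\Delta_j/\|\Delta_j\|$ is at least $2^{-n}$. Hence there are uniformly bounded linear forms $\ell_i$ with $\ell_i(e_j)=\delta_{ij}$. The mean value theorem for divided differences gives $\beta_j=O(\|\Delta_j\|^4)$. Thus $\sum_j\beta_j\|\Delta_j\|^{-4}\ell_j(d)^4$ defines a bounded feasible tensor, and $V_k$ is bounded.

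By Taylor's theorem, the constraints on $T_k$ now read $T_ke_j^2=a_j$ with bounded $a_j$. The cubic form

$$
\sum_j\ell_j(d)^2\,[\,3a_j^Td-2(a_j^Te_j)\ell_j(d)\,]
$$

has gradient $3a_j$ at $e_j$, so it also defines a bounded feasible tensor. ∎

**Algorithm 2.1.** Choose $x_0$, $p\ge1$, $\kappa>0$ and $0<\sigma<1/2$. Set $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Set $\mu_k=\max\{0,\kappa\|g_k\|-\lambda_{\min}(H_k)\}$ and solve $(H_k+\mu_kI)d_k=-g_k$. Let $x_k^N=x_k+\alpha d_k$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ satisfying
$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k .$$

**Step 3.** If $k\ge1$, form $m_k$ and consider the connected component of $\{m_k\le f_k\}$ containing $x_k$. If it is bounded, let $x_k^T$ be any local minimizer of $m_k$ in it. Otherwise take any local minimizer of $m_k$, or leave $x_k^T$ undefined.

**Step 4.** Set $x_{k+1}=x_k^T$ if this point is defined and $f(x_k^T)\le f(x_k^N)$. Otherwise set $x_{k+1}=x_k^N$. Increase $k$ and go to Step 1.

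A bounded component always contains a local minimizer, because the least value of $m_k$ on it is below $f_k$. The comparison of a tensor candidate with a Newton candidate follows [2, 10]. Implementations perturb a Hessian that is not safely positive definite. Here the margin is proportional to $\|g_k\|$, in the spirit of [9, 12]. Backtracking along the tensor step is discussed in Remark 3.1. The trust-region implementation is not analysed.

## 3. Convergence Analysis for Rank Defect One

We use the following assumptions, with $s=1$ in this section.

**Assumption H₁:** $f\in C^5(\mathbb R^n)$.

**Assumption H₂:** $\operatorname{rank}\nabla^2f(x^*)=n-s$.

**Assumption H₃:** For some $c_*>0$, $f(x)-f(x^*)\ge c_*\|x-x^*\|^4$ near $x^*$.

Only infinite runs need to be considered. We write $X\lesssim Y$ if $X\le CY$ near $x^*$, with $C$ depending only on $f$ and the parameters. We write $X\asymp Y$ if this holds in both directions.

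The algorithm is invariant under translations and orthogonal transformations. We may therefore assume that

$$
x^*=0,\quad f(0)=0,\quad x=(u,v)\in\mathbb R^{n-s}\times\mathbb R^s,\quad \nabla^2f(0)=\operatorname{diag}(A,0),\quad A\succ0 .
$$

If $f$ is convex and $\xi$ is a null vector, then $\xi^T\nabla^2f(x)\xi$ has a minimum at $0$. As observed in [6], it follows that

$$
f_{uvv}(0)=0,\qquad f_{vvv}(0)=0\qquad(f\text{ convex}).\tag{3.1}
$$

The second identity also holds without convexity, since $f(0,v)\ge0$ near $0$.

Let $s=1$. The equation $f_u=0$ defines a $C^4$ curve $u=c(v)$, the *valley*, with $c(0)=c'(0)=0$. Put

$$
w=u-c(v),\qquad \nu=(c'(v),1),\qquad \phi(v)=f(c(v),v),\qquad r=f^{1/4}.
$$

Since $\phi'(v)=f_v(c(v),v)$, the function $\phi$ is $C^5$. By H₃,

$$
\phi(v)=\tfrac a4v^4+O(|v|^5),\qquad a=\phi^{(4)}(0)/6>0 .
$$

Subscripts and superscripts on $u,v,w,r$ indicate the point at which they are evaluated.

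**Lemma 3.1.** *Near $0$,*

$$
f=\phi(v)+\tfrac12w^TAw+O(\|x\|\|w\|^2),\tag{3.2}
$$
$$
f_u=Aw+O(\|x\|\|w\|),\qquad \nu^T\nabla f=\phi'(v)+O(\|w\|^2),\tag{3.3}
$$
$$
\nabla^2f\,\nu=3av^2\nu+O(|v|^3+\|w\|).\tag{3.4}
$$

*Consequently $f\ge\phi(v)$, and*

$$
r\asymp|v|+\|w\|^{1/2},\quad \|u\|\lesssim r^2,\quad \|\nabla f\|\asymp|v|^3+\|w\|,\quad \nabla f=(Aw,0)+O(r^3).
$$

**Proof.** On the valley, $\nabla f=(0,\phi'(v))$. Differentiation gives $\nabla^2f\,\nu=(0,\phi''(v))$ there. Expanding in $w$ about $(c(v),v)$ yields (3.2)–(3.4). The other statements follow from these formulas, from $c(v)=O(v^2)$, and from $f_v=\nu^T\nabla f-c'(v)^Tf_u$. ∎

**Lemma 3.2.** *There are $\omega\in(0,1)$ and $\eta_0>0$ such that Step 2, applied at $x\ne0$ near $0$, has the following properties.*

1. $f(x^N)\le\omega f(x)$.
2. *If $|v|\ge\eta_0r$, then $|v^N-v|\gtrsim r$.*
3. *If $|v|<\eta_0r$, then $r^N\lesssim|v|+r^2$ and $\|w^N\|\lesssim|v^N-v|^2+r^4$.*
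4. *As $v\to0$ and $\|w\|/v^2\to0$, eventually $\mu=0$, and*
$$d_v=-(1/3+o(1))v,\qquad -g^Td=(a/3+o(1))v^4 .$$

**Proof.** All eigenvalues of $H=\nabla^2f(x)$ except the least stay above a positive constant. By (3.4), the least is $3av^2+O(|v|^3+\|w\|)$, and it has a unit eigenvector $z=\nu+O(r^2)$.

The least eigenvalue of $B=H+\mu I$ is $\lambda=\max\{\lambda_{\min}(H),\kappa\|g\|\}$. The first entry of this maximum is $\gtrsim r^2$ when $\|w\|/v^2$ is small, and the second is $\gtrsim r^2$ otherwise. Hence

$$
\lambda\asymp r^2,\qquad \mu\lesssim r^2,\qquad g^Tz=av^3+O(r^4).
$$

Also,

$$
B^{-1}-\frac{zz^T}{\lambda}=(B+zz^T)^{-1}-\frac{zz^T}{1+\lambda}=\operatorname{diag}(A^{-1},0)+O(r).
$$

It follows that

$$
d_v=-\frac{av^3}{\lambda}+O(r^2),\quad \|d_u\|\lesssim r^2,\quad
-g^Td=w^TAw+\frac{a^2v^6}{\lambda}+O(r^5)\asymp r^4.\tag{3.5}
$$

These formulas give (4).

On the segment from $x$ to $x+d$, the two coordinates are $O(r^2)$ and $O(r)$. Since $f_{vvv}(0)=0$, we have $f_{uu}=O(1)$, $f_{uv}=O(r)$ and $f_{vv}=O(r^2)$ there. Thus $d^T\nabla^2f\,d=O(r^4)$ on the segment, and the accepted $\alpha$ is bounded below. With (3.5), this proves (1), and it proves (2) for any fixed $\eta_0$.

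For the unit step, $f_u(x+d)=-\mu d_u+O(\|d\|^2)$ and $|d_v|\lesssim|v|+r^2$. Therefore

$$
\|w(x+d)\|\lesssim d_v^2+r^4,\qquad r(x+d)\lesssim|v|+r^2 .
$$

If $|v|<\eta_0r$, then (3.2) and (3.5) give

$$
f(x+d)-f(x)=\tfrac12g^Td+O((\eta_0^4+r)r^4).
$$

Since $\sigma<1/2$, the unit step is accepted when $\eta_0$ and $r$ are small. This proves (3). ∎

We next estimate the model error. In the next two lemmas, all points used by the model lie in the unit ball and $x_{k-1},x_k$ are near $0$. Define

$$
S=v_{k-1}-v_k,\qquad \vartheta=\frac{u_{k-1}-u_k}{S},\qquad \varepsilon_k=\|\vartheta\|+r_{k-1},
$$

with $\varepsilon_k=\infty$ if $S=0$. Thus $\varepsilon_k$ is small when the last step is nearly parallel to the null direction, and $\varepsilon_k\ge r_k$. For $S\neq0$ put

$$
E(\zeta,\tau)=(f-m_k)(u_k+\tau\vartheta+\zeta,\ v_k+\tau).
$$

**Lemma 3.3.** *Suppose $\varepsilon_k,\|\zeta\|,|\tau|\le1$, and let $h=\|\zeta\|+|\tau|(|\tau|+|S|)$. Then*

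$$
|E|\lesssim(|\tau|+\|\zeta\|)h^2,\qquad \|E_\zeta\|\lesssim(|\tau|+\|\zeta\|)h,\qquad |E_\tau|\lesssim h^2 .
$$

**Proof.** By Lemma 2.1, the derivatives of $E$ through order five are uniformly bounded. By (2.1), $E(0,\cdot)$ has a triple zero at $0$ and a double zero at $S$. Each component of $E_\zeta(0,\cdot)$ has a double zero at $0$ and a zero at $S$. By Rolle's theorem, the derivative of each of these functions has a further zero between $0$ and $S$.

With $L=|\tau|+|S|$, the interpolation remainder formula gives, on $\zeta=0$,

$$
|E|\lesssim|\tau|^3L^2,\quad |E_\tau|\lesssim\tau^2L^2,\quad \|E_\zeta\|\lesssim\tau^2L,\quad \|E_{\zeta\tau}\|\lesssim|\tau|L .
$$

The constants in the first two bounds are proportional to a bound for $\partial_\tau^5E$. Those in the last two are proportional to a bound for $\partial_\tau^3E_\zeta$. Finally, $E_{\zeta\zeta}(0,0)=0$, so $\|E_{\zeta\zeta}\|\lesssim|\tau|+\|\zeta\|$, while $E_{\zeta\zeta\tau}$ is bounded. Taylor expansion in $\zeta$ completes the proof. ∎

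**Lemma 3.4.** *If $r_k$ is small enough and $\varepsilon_k^2\le r_k$, then $x_k^T$ is defined, and its coordinates satisfy*

$$
|v|\lesssim(\varepsilon_kr_k)^{2/3},\qquad \|w\|\lesssim\varepsilon_kr_k^2 .\tag{3.6}
$$

*Along any run converging to $0$, for all large $k$,*

$$
r_{k+1}\lesssim(\varepsilon_kr_k)^{2/3}.\tag{3.7}
$$

**Proof.** Write $\varepsilon=\varepsilon_k$ and $\Omega=\{|v|\le\varrho,\ \|w\|\le\varrho^2\}$. The constant $\varrho$ will be small, and $r_k$ will be so small that $\varepsilon\le\varrho$ and $x_k\in\operatorname{int}\Omega$.

For $x\in\Omega$, set $\tau=v-v_k$, $\zeta=u-u_k-\tau\vartheta$ and $D=|v|+r_k$. Then

$$
|\tau|\lesssim D\lesssim\varrho,\qquad h\lesssim\|w\|+D(D+\varepsilon)\lesssim\varrho^2 .
$$

Lemma 3.3 gives $|f-m_k|\lesssim\varrho^5$ on $\Omega$, whereas $f\gtrsim\varrho^4$ on $\partial\Omega$. Choosing first $\varrho$ and then $r_k$ small, we obtain $m_k>f_k$ on $\partial\Omega$. The component in Step 3 therefore lies in $\Omega$, and so does $x_k^T$.

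At this point $\nabla m_k=0$, so

$$
f_u=E_\zeta,\qquad \nu^T\nabla f=E_\tau+(c'(v)-\vartheta)^TE_\zeta .\tag{3.8}
$$

The first equation and (3.3) give $\|w\|\lesssim\varrho h$. For small $\varrho$, this term can be absorbed in the bound for $h$, leaving $h\lesssim D(D+\varepsilon)$. Now (3.3), (3.8) and Lemma 3.3 yield

$$
\|w\|\lesssim D^2(D+\varepsilon),\qquad |v|^3\lesssim D^2(D+\varepsilon)^2 .
$$

If $|v|\ge r_k$, the second inequality gives $|v|\lesssim v^2+\varepsilon^2$, and hence $|v|\lesssim\varepsilon^2\le r_k$. Thus $D\lesssim r_k\le\varepsilon$ in every case, which proves (3.6).

Since $\varepsilon r_k^2\le(\varepsilon r_k)^{4/3}$, (3.6) implies (3.7). In the remaining case $\varepsilon^2>r_k$, we simply have $r_{k+1}\le r_k\le(\varepsilon r_k)^{2/3}$. ∎

**Theorem 3.1** (Global convergence). *If $f\in C^2$ and $\{f\le f_0\}$ is bounded, every accumulation point of Algorithm 2.1 is stationary. In particular, if $f$ is convex and satisfies H₁ and H₃, every run reaches $x^*$ or converges to it, whatever the rank defect.*

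**Proof.** Near a nonstationary point, the eigenvalues of $H_k+\mu_kI$ lie between two positive constants. Step 2 then decreases $f$ by at least a fixed amount, which can happen only finitely often. A convex function satisfying H₃ has bounded level sets and no stationary point other than $x^*$. ∎

**Theorem 3.2** (Superlinear convergence). *Assume H₁–H₃ with $s=1$, and let $p\ge1$ be arbitrary.*

1. *Every run of Algorithm 2.1 converging to $x^*$ satisfies, for all large $k$,*
$$f(x_{k+3})-f(x^*)\le C\,[f(x_k)-f(x^*)]^{4/3}.$$
*Hence $x_k\to x^*$ with R-order at least $(4/3)^{1/3}$.*
2. *Suppose Step 4 is allowed to select any point at least as good as both candidates. Then runs converging to $x^*$ satisfy the same inequality with $3$ replaced by a fixed integer, so their R-order still exceeds one.*

**Proof.** For a small constant $\theta>0$, call step $k$ *long* if $|v_{k+1}-v_k|\ge\theta r_{k+1}$. Since $\|u_{k+1}-u_k\|\lesssim r_k^2$, a long step gives $\varepsilon_{k+1}r_{k+1}\lesssim r_k^2/\theta$. By (3.7),

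$$
\text{step }k\text{ is long}\quad\Longrightarrow\quad r_{k+2}\le C_\theta\,r_k^{4/3}.\tag{3.9}
$$

All implied constants below are independent of $\theta$. By monotonicity, we may assume that $r_{k+1}>r_k^{4/3}$.

(1) We show that step $k$ or step $k+1$ is long. Suppose step $k$ is not. For small $\theta$, it cannot be a Newton step of the kind in Lemma 3.2(2). It is therefore a Newton step of the kind in Lemma 3.2(3), or a tensor step. In the latter case,

$$
\|\nabla f(x_{k+1})\|=\|\nabla(f-m_k)(x_{k+1})\|\lesssim\|x_{k+1}-x_k\|^2 .
$$

Both cases give

$$
\|w_{k+1}\|\lesssim|v_{k+1}-v_k|^2+r_k^4\le(\theta^2+r_k^{4/3})\,r_{k+1}^2 .
$$

For small $\theta$ and large $k$, (3.2) and Lemma 3.2(1) now imply

$$
\phi(v_{k+1})\ge\tfrac{1+\omega}2f_{k+1},\qquad \phi(v_{k+2})\le f_{k+2}\le\omega f_{k+1}.
$$

Between these two arguments, $|\phi'|\lesssim r_{k+1}^3$. Hence $|v_{k+2}-v_{k+1}|\gtrsim r_{k+1}\ge r_{k+2}$, and step $k+1$ is long if $\theta$ is small enough. In either case (3.9) gives $r_{k+3}\le C_\theta r_k^{4/3}$. The statement about the iterates follows from $\|x_k\|\lesssim r_k$.

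(2) Inequalities (3.7) and (3.9) remain valid. Lemma 3.2 gives $r_{k+1}\lesssim|v_k|+r_k^2$, so $|v_k|\ge c_1r_{k+1}$ for some $c_1>0$. If none of the steps $k,\dots,k+j-1$ is long, then, for small $\theta$,

$$
|v_{k+j}-v_k|\le\frac{\theta r_{k+1}}{1-\omega^{1/4}}\le\frac{c_1}2r_{k+1}.
$$

Thus $\frac{c_1}2r_{k+1}\le|v_{k+j}|\lesssim\omega^{(j-1)/4}r_{k+1}$. This bounds $j$ independently of $k$, and (3.9) completes the proof. ∎

**Remark 3.1.** For convex $f$ and $\sigma<1/4$, the conclusion of (2) also holds if the tensor candidate is obtained by Armijo backtracking along $x_k^T-x_k$, and is discarded when this is not a descent direction. Only (3.7) needs checking, in the case $\varepsilon_k^2\le r_k$.

By convexity, (3.1) and Lemma 3.1, we have $f_k\le g_k^Tx_k\le4f_k+O(r_k^5)$. If $r(x_k^T)\le\eta r_k$, then $|g_k^T(x_k^T)|\lesssim\eta f_k$. For a small fixed $\eta$, the direction is therefore one of descent and the unit step is accepted. If instead $r(x_k^T)>\eta r_k$, then $r_{k+1}\le r(x_k^T)/\eta$. In both cases (3.7) follows from (3.6).

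**Theorem 3.3** (Exact order). *Assume H₁–H₃ with $s=1$. Let $p=1$ and suppose that*

$$
K=\frac{3\phi^{(5)}(0)}{20\,\phi^{(4)}(0)}\ne0 .
$$

*There are $\eta,\delta>0$ for which the set $W=\{0<|v|<\delta,\ \|w\|<\eta v^2\}$ has the following property. Suppose that, for some $k$,*

$$
x_{k-1},x_k\in W,\qquad |v_{k-1}|^{3/2}\le|v_k|\le\tfrac34|v_{k-1}| .\tag{3.10}
$$

*Then every subsequent step is a tensor step, the run converges to $x^*$, and*

$$
\lim_{j\to\infty}\frac{\|x_{j+1}-x^*\|}{\|x_j-x^*\|^{\rho}}=|K|^{\rho-1},\qquad \rho=\frac{1+\sqrt7}{3}.
$$

*If $f$ is convex, (3.10) holds with $k=1$ for every $x_0\in W$.*

**Proof.** Assume (3.10), and put $R=v_{k-1}$, $y=v_k$ and $\bar c=c''(0)/2$. The notation $o(\cdot)$ refers to the limit

$$
|R|+\|w_{k-1}\|/R^2+\|w_k\|/y^2\to0 .
$$

We have $\vartheta=\bar c(R+y)+o(R)$, $\varepsilon_k\asymp|R|$ and $r_k\asymp|y|$. Since $R^2/|y|\le|R|^{1/2}$, Lemma 3.4 applies. At $x_k^T$ it gives $v=o(y)$ and $\|w\|\lesssim|R|y^2$. Therefore, at this point,

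$$
\tau=-y+o(y),\qquad \tau-S=-R+o(R),\qquad \zeta=\bar cRy+o(Ry).\tag{3.11}
$$

Let $\gamma_0=\partial_v^5f(0)/120$, $b_1=f_{uvvv}(0)/6$ and $B_2=f_{uuv}(0)$. Define

$$
E^0=\gamma_0\tau^3(\tau-S)^2+(b_1^T\zeta)\tau^2(\tau-S)+\tfrac12\tau\,\zeta^TB_2\zeta .
$$

The difference $Z=E-E^0$ satisfies the same vanishing conditions as $E$. Its derivatives $\partial_\tau^5Z$, $\partial_\tau^3Z_\zeta$ and $Z_{\zeta\zeta\tau}$ are $o(1)$ for $|\tau|+\|\zeta\|\lesssim|R|$. Indeed, $E^0$ cancels the limiting contribution of $f$. The model (2.2) contributes only $O(\|\vartheta\|)$, because its degree is four and $\ell(\zeta,0)=O(\|\vartheta\|\|\zeta\|)$.

The proof of Lemma 3.3 thus gives, at (3.11),

$$
Z_\tau=o(R^2y^2),\qquad Z_\zeta=o(Ry^2)+O(\|\zeta\|^2)=o(Ry^2).
$$

With $\gamma_1=b_1^T\bar c$ and $\gamma_2=\frac12\bar c^TB_2\bar c$, substitution yields

$$
\begin{aligned}
E_\tau&=Ry^2\,[\gamma_0(3R+2y)+\gamma_1(2R+y)+\gamma_2R]+o(R^2y^2),\\
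(c'(v)-\vartheta)^TE_\zeta&=Ry^2(R+y)(\gamma_1+2\gamma_2)+o(R^2y^2).
\end{aligned}
$$

The main terms sum to $\Gamma Ry^2(3R+2y)$, where $\Gamma=\gamma_0+\gamma_1+\gamma_2$. This is the coefficient of $v^5$ in $f(\bar cv^2,v)$, which equals $\phi(v)+O(v^6)$ by (3.2). Hence $\Gamma=\phi^{(5)}(0)/120\neq0$. As $|3R+2y|\ge\frac32|R|$, equations (3.3) and (3.8) give

$$
av^3=(\Gamma+o(1))\,Ry^2(3R+2y).\tag{3.12}
$$

Choose $\eta$ and $\delta$ so small that (3.12) implies $|v|\asymp|Ry|^{2/3}$. By Lemma 3.2(4), $|v_k^N|\ge|y|/2$. Thus $f(x_k^N)\gtrsim y^4$, while $f(x_k^T)=o(y^4)$, so the tensor point is selected. Moreover,

$$
|y|^{4/3}\lesssim|v|\lesssim|R|^{1/6}|y|,\qquad \|w\|/v^2\lesssim|R|^{1/3}.
$$

After decreasing $\delta$, condition (3.10) therefore passes from $k$ to $k+1$. By induction, $v_j$, $v_{j+1}/v_j$ and $\|w_j\|/v_j^2$ tend to zero. Now (3.12) gives

$$
\frac{v_{j+1}^3}{v_j^2v_{j-1}^2}\longrightarrow\frac{3\Gamma}{a}=K .
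$$

Set $L_j=\log|v_{j+1}|-\rho\log|v_j|$. Since $3\rho^2=2\rho+2$,

$$
L_j=\frac{1-\sqrt7}{3}L_{j-1}+\frac13\log|K|+o(1).
$$

The coefficient of $L_{j-1}$ has modulus below one. Hence $L_j\to\log|K|/(2+\sqrt7)=(\rho-1)\log|K|$. As $\|x_j\|/|v_j|\to1$, the stated limit follows.

Finally, let $f$ be convex and $x_0\in W$. Lemma 3.2(4) and (3.1) give $f_u(x_0+d_0)=O(|v_0|^3)$. The point $x_0+d_0$ therefore has $v=(2/3+o(1))v_0$ and $w=O(|v_0|^3)$. It decreases $f$ by $(65/81+o(1))f_0$, whereas $-g_0^Td_0=(4/3+o(1))f_0$. The unit step is accepted, and (3.10) holds with $k=1$ if $\eta$, and then $\delta$, are small enough. ∎

## 4. Convergence Analysis for Larger Rank Defects

Now let $f$ be convex and satisfy H₁–H₃ with $s\ge2$. Let $q(v)=\frac1{24}\nabla^4f(0)(0,v)^4$. By (3.1) and Taylor's theorem,

$$
F_t(u,v):=t^{-4}f(t^2u,tv)=F_0(u,v)+O(t),\qquad F_0=\tfrac12u^TAu+q(v),\tag{4.1}
$$

in the $C^2$ norm on bounded sets. We consider unit vectors $e\in\mathbb R^s$ satisfying

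$$
Q:=\nabla^2q(e)\succ0,\qquad (e^TQe)(e^TQ^{-1}e)>\frac{49}{43}.\tag{4.2}
$$

For $s=1$ this product would always equal one.

**Lemma 4.1.** *Assume (4.2). Form the model (2.2) for $F_0$, with current point $(0,e)$, past point $(0,\frac32e)$ and $\ell(d)=e^Td_v$. This model has no local minimizer. The same is true after any sufficiently small perturbation of the two points, the interpolation data and $\ell$.*

**Proof.** Write $v=\xi e+z$ with $z\perp e$. Let $g_\perp$ be the projection of $\nabla q(e)$ onto $e^\perp$, and let $Q_\perp$ be the restriction of the form $Q$ to $e^\perp$. The model is

$$
\tfrac12u^TAu+q(e)\xi^4+\psi(\xi)\,g_\perp^Tz+\tfrac12z^TQ_\perp z,\qquad
\psi(\xi)=\tfrac72\xi^2-4\xi+\tfrac32 .
$$

Indeed, this polynomial has the form (2.2), and it satisfies (2.1) because $\psi(\xi)=\xi^3-(\xi-1)^2(\xi-\frac32)$.

For fixed $\xi$, it is a strictly convex quadratic in $(u,z)$. Its minimum $M(\xi)$ satisfies

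$$
\frac{M'(\xi)}{4q(e)}=\xi^3-\chi\left(\tfrac{49}2\xi^3-42\xi^2+\tfrac{53}2\xi-6\right),\qquad
\chi=\frac{g_\perp^TQ_\perp^{-1}g_\perp}{4q(e)} .
$$

Euler's identities give $Qe=3\nabla q(e)$ and $e^TQe=12q(e)$. By the Schur complement formula,

$$
(e^TQe)(e^TQ^{-1}e)=\frac1{1-3\chi}.
$$

Thus (4.2) says that $\chi>2/49$, so the cubic $M'$ has a negative leading coefficient.

Zero is not a root of $M'$. With $y=1/\xi$, its roots are given by

$$
\tfrac{49}2-42y+\tfrac{53}2y^2-6y^3=1/\chi .
$$

The derivative of the left side is $-42+53y-18y^2$. Its discriminant is $-215$, so it is always negative. Hence $M'$ has exactly one real root, which is simple and maximizes $M$. A local minimizer of the model would give a local minimizer of $M$, so none exists.

Under a small perturbation, the model remains a strictly convex quadratic on each level hyperplane of $\ell$, with the same Hessian on every such hyperplane. The coefficients of the quartic $M$ vary continuously. Its derivative keeps a negative leading coefficient and a single, simple real root. ∎

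**Theorem 4.1.** *Let $f$ be convex and satisfy H₁–H₃. Suppose (4.2) holds, and let $p\ge1$ be arbitrary. There are $\eta,\delta>0$ such that, for every $x_0$ in the open set*

$$
U(\eta,\delta)=\left\{0<\|v\|<\delta,\quad \|u\|<\eta\|v\|^2,\quad \bigl\|v/\|v\|-e\bigr\|<\eta\right\},
$$

*none of the models $m_k$ has a local minimizer. Every step is a full Newton step with $\mu_k=0$, and*

$$
\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\frac23 .
$$

**Proof.** First consider the sequence generated by Step 2 alone. Let $x\in U(2\eta,\delta)$ and $t=\|v\|$. The rescaled point $(u/t^2,v/t)$ is close to $(0,e)$, where $\nabla^2F_0\succ0$. By (4.1),

$$
\lambda_{\min}(\nabla^2f(x))\gtrsim t^2,\qquad \|\nabla f(x)\|\lesssim\eta t^2+t^3 .
$$

Thus $\mu=0$ for small $\eta$ and $\delta$.

The Newton step and the Armijo test are invariant under the rescaling. For $F_0$, the Newton step maps $(u,v)$ to $(0,\frac23v)$. The decrease is $\frac12u^TAu+\frac{65}{81}q(v)$, which is at least half of $-g^Td=u^TAu+\frac43q(v)$. Since $\sigma<1/2$, the unit step is also accepted for $F_t$ when $t$ is small. In the original variables,

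$$
u^N=O(t^3),\qquad v^N=\tfrac23v+O(t^2).
$$

The direction of $v$ changes by $O(t)$ in one step, and these changes sum to $O(\delta)$. If $\delta$ is small relative to $\eta$, the sequence starting in $U(\eta,\delta)$ stays in $U(2\eta,\delta)$ and converges with ratio $2/3$.

Along this sequence, every displacement $x_{k-j}-x_k$ is nearly parallel to $(0,e)$, so only one past point is kept. Rescale with $t=\|v_k\|$. The current and past points become close to $(0,e)$ and $(0,\frac32e)$. If $\Delta$ is their rescaled difference, the form $\ell$ becomes a multiple of

$$
\Delta_v^Td_v+t^2\Delta_u^Td_u ,
$$

which is close to $\frac12e^Td_v$. By (4.1) and Lemma 4.1, the model has no local minimizer, provided $\eta$ and $\delta$ are small enough. Algorithm 2.1 therefore follows this sequence. ∎

**Corollary 4.1.** *Let $f$ be convex and satisfy H₁–H₃ with $s\ge1$. The following statements are equivalent.*

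1. *For every invertible matrix $L$ and every starting point, Algorithm 2.1 applied to $f(Lx)$ terminates or converges R-superlinearly.*
2. *The rank defect is one.*

**Proof.** The assumptions are invariant under $L$, so Theorems 3.1 and 3.2 show that (2) implies (1).

Let $s\ge2$. By H₃, the form $q$ is positive definite. Let $e$ minimize it on the unit sphere. The function $q(v)-q(e)\|v\|^4$ has a minimum at $e$, so $Q=\nabla^2q(e)\succ0$.

Put $D=\operatorname{diag}(1,2,1,\dots,1)$. Choose an orthogonal matrix $O$ such that $D^{-1}O^TQ^{1/2}e$ is parallel to $\tilde e=(1,1,0,\dots,0)/\sqrt2$. After the substitution $v=Q^{-1/2}OD\tilde v$, the Hessian of the quartic at $\tilde e$ is a positive multiple of $D^2$. The product in (4.2) is then $\frac52\cdot\frac58>\frac{49}{43}$. By Theorem 4.1, statement (1) fails. ∎

## 5. Examples

**Example 1.** The test function $x_1^4+x_1^2+x_2^4$ of [6] is convex, with defect one and fourth-order growth. Algorithm 2.1 terminates or converges R-superlinearly from every starting point.

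**Example 2.** The function $x_1^2+x_2^4+x_2^5+x_2^6$ is convex and has $K=3/4$. With $p=1$, the Q-order is exactly $(1+\sqrt7)/3$ from an open set of starting points.

**Example 3.** For $x_1^4+x_2^4$ and $e=(\cos\varphi,\sin\varphi)$ off the axes, the product in (4.2) equals $1+\cos^22\varphi$. Condition (4.2) holds when $\cos^22\varphi>6/43$, that is, for about $76\%$ of all directions. From points close enough to $0$ on any such ray, no tensor step is ever taken.

**Example 4.** Powell's singular function

$$
(x_1+10x_2)^2+5(x_3-x_4)^2+(x_2-2x_3)^4+10(x_1-x_4)^4
$$

has defect two. On its null space, $q=\ell_1^4+10\ell_2^4$, where the independent forms $\ell_1,\ell_2$ have inner product $91/101$. A unit vector $e_0\in\ker\ell_1$ is therefore outside the range of $\nabla^2q(e_0)$. Hence the product in (4.2) tends to infinity as $e\to e_0$, and Theorem 4.1 applies in the original variables.

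**Example 5.** Fourth-order growth cannot be omitted from Theorem 3.2. Let $f(x)=x^6$ and $0<x_0\le5/\kappa$. Step 2 multiplies $x$ by $4/5$. Rescale so that $x_k=1$, and suppose that $x_{k-1}=\Theta\ge5/4$. Then

$$
t^6-m_k(t)=(t-1)^3(t-\Theta)^2(t+3+2\Theta).
$$

On $[-1,\frac12]$, the derivative of the right side is at least

$$
(1-t)^2(\Theta-t)^2\,[3(t+3+2\Theta)-(1-t)]>1>6t^5 .
$$

The model has no stationary point on this interval. By induction, $\frac12<x_{k+1}/x_k\le\frac45$ for all $k$, so the convergence is linear.
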